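# The Unit Clause Bound for Random (2+p)-SAT Is Not Tight

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a backtracking algorithm with the unit clause rule makes its first descent on random 3-SAT, the unsolved part of the instance is a random mixture of 2-clauses and 3-clauses. A mixture of $(1-\varepsilon)n$ 2-clauses and $2n/3$ 3-clauses on $n$ variables is known to be satisfiable with high probability, and the constant $2/3$ has been conjectured to be best possible. We disprove this conjecture by a nonconstructive argument: $2/3$ can be replaced by a larger constant that does not depend on $\varepsilon$. We also show that the best constant is at most $\Gamma(2/3)^2/\Gamma(1/3)=0.68446\ldots$ Hence the tricritical point of random $(2+p)$-SAT satisfies $0.4<p_c<0.4064$. As a consequence, there is an interval of ratios above $8/3$ in which the unit clause algorithm fails on random 3-SAT although, on runs that survive until shortly before its critical step, its choices can with high probability still be extended to a solution.

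## 1. Introduction

A *literal* is a Boolean variable or its negation. A *$k$-clause* is a disjunction of $k$ literals, and a *formula* is a collection of clauses. We write $V(F)$ for the least number of clauses of $F$ violated by an assignment, so $F$ is *satisfiable* exactly when $V(F)=0$. An event holds *with high probability* (w.h.p.) if its probability tends to 1 as the number $n$ of variables tends to infinity.

Xu and Li [21] studied backtracking on Model GB, a random constraint satisfaction model that contains random $k$-SAT. They computed the average cost of finding all solutions, and left open how the cost of deciding satisfiability depends on the ratio $r$ of constraints to variables. To find a satisfiable region they used an extension of the following algorithm of Chao and Franco [11].

*Algorithm: UC*

*1. If there is a 1-clause, choose one at random and make its literal true. Otherwise give a random value to a random unset variable.*

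*2. Delete the satisfied clauses, and delete the false literal from the other clauses.*

*3. Fail if an empty clause appears, succeed if no clause remains, and otherwise go to 1.*

On random 3-SAT, UC succeeds with probability bounded away from zero for $r<8/3$, and fails w.h.p. for $r>8/3$. For the cost of backtracking it matters why it fails. If the remaining formula became unsatisfiable long before the failure, then a backtracking algorithm has to refute that formula. The remaining formula follows the model below.

**The mixed model $F(n,\alpha_2,\alpha_3)$**

Step 1. *Choose $\lfloor\alpha_2n\rfloor$ independent uniform 2-clauses, each on two distinct variables out of $n$.*

Step 2. *Choose $\lfloor\alpha_3n\rfloor$ 3-clauses in the same way.*

Random $(2+p)$-SAT, introduced by Monasson, Zecchina, Kirkpatrick, Selman and Troyansky [18], is $F(n,(1-p)r,pr)$. The threshold of random 2-SAT is 1 [12], so this formula is unsatisfiable w.h.p. for $r>1/(1-p)$. The *tricritical point* $p_c$ is the supremum of those $p<1$ for which it is satisfiable w.h.p. at every $r<1/(1-p)$.

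Achlioptas, Kirousis, Kranakis and Krizanc [3] used UC to prove that $F(n,\alpha_2,2/3)$ is satisfiable w.h.p. for every $\alpha_2<1$. This gives $p_c\ge2/5$. A non-rigorous replica calculation [17] placed $p_c$ between $0.4$ and $0.416$. The best rigorous upper bound known to us is due to Achlioptas and Menchaca-Mendez [4]: the constant $2/3$ cannot be replaced by $1.001$, so $p_c<0.501$.

It has been conjectured that $2/3$ is tight, that is, $p_c=2/5$ (see [2], and [16] for the status of the question). The conjecture would explain the onset of hardness. For every $r>8/3$, UC would pass through an unsatisfiable formula with $\alpha_2<1$, and such formulas need exponentially long resolution refutations [2]. This is also the picture behind the analysis of backtracking by Cocco and Monasson [13]. The recent results on the existence and value of the random $k$-SAT threshold [6],[10],[19],[20] concern clauses of a single length.

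We prove that the conjecture is false and that $p_c<0.4064$. Section 2 attaches a number to each local neighbourhood in a random formula and derives exact relations between these numbers, with no assumption of replica symmetry. Section 3 shows that the relations have only the zero solution even slightly beyond $2/3$, and also gives a bound in the opposite direction. Section 4 states the main theorems and applies them to UC. Two auxiliary lemmas are proved in the appendix.

## 2. Probabilistic analysis of the mixed model

Let $F^*(n,\alpha_2,\alpha_3)$ have a Poisson number of $j$-clauses with mean $\alpha_jn$ for $j=2,3$, all literals being independent and uniform. It can be coupled with $F(n,\alpha_2,\alpha_3)$ so that they differ in $O(\sqrt n)$ clauses on average. It can also be coupled to contain, w.h.p., the mixed model with any strictly smaller densities.

A *cost function* is a function of finitely many Boolean *inputs* with nonnegative integer values. We identify a clause with the cost function that is 1 when the clause is violated and 0 otherwise. Let $c$ be the cost function of a 1-clause.

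Given an input $x$ and a number $\gamma\ge0$, define a random cost function $D_x$ as follows. For each of the two literals of $x$, independently take Poisson$(1)$ many 2-clauses and Poisson$(\gamma)$ many 3-clauses containing that literal. All their other literals are distinct new inputs. Let $D_x$ be the sum of these clauses.

The next lemma combines two ideas from spin glass theory: stability under a small perturbation [7] and the removal of one variable [8].

**Lemma 1.** *Let $\alpha\le1$, and suppose that $EV(F^*(n,1,\alpha))$ is not $o(n)$. Then there are $\gamma\le3\alpha/2$ and a real function $W$ on cost functions, unchanged by renaming inputs, with the following properties.*

*(a) $W(g+g')=W(g)+W(g')$ if $g$ and $g'$ have disjoint inputs, and $W$ maps a constant function to its value.*

*(b) If $f,g,g'$ have the same inputs and $g\le g'$, then*
$$0\le W(\min(g',f))-W(\min(g,f))\le W(g')-W(g).$$

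*(c) For every input $x$ of $g$,*
$$W(g)=E\left[W\left(\min_x(g+D_x)\right)-W\left(\min_xD_x\right)\right].$$

*(d) $W(c)>0$.*

*Proof.* To *attach* a cost function means to substitute independent uniform literals for its inputs. List all cost functions as $g_1,g_2,\ldots$ For $\alpha'\in[0,\alpha]$ and an integer $\ell$, build a random cost function $\mathcal H$ as the sum of the clauses and attached functions below.

- The number $N$ of variables is uniform on $\{n+1,\ldots,n+\ell\}$.
- Independently, each ordered pair of literals occurs as a clause a Poisson number of times with mean $n/(2n)^2$, and each ordered triple with mean $\alpha'n/(2n)^3$.
- For each $i\le\ell$ we attach an independent number of copies of $g_i$, uniform on $\{1,\ldots,\ell\}$.

Let $\ell=\ell(n)$ tend to infinity so slowly that $\ell$, the total number of attached inputs and the total possible attached cost are at most $\ln n$. For a newly attached $g$ put
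$$Z(g)=\min(\mathcal H+g)-\min\mathcal H,\qquad W_n(g)=EZ(g).$$
Thus $0\le Z(g)\le\max g$.

At $\alpha'=0$ we have $E\min\mathcal H=o(n)$, because random 2-SAT is satisfiable w.h.p. at every density below 1. At $\alpha'=\alpha$ it is of order $n$ along a subsequence. Its derivative in $\alpha'$ is at most $2nW_n(c)$ for large $n$, since a 3-clause costs no more than its first literal alone. Hence along a subsequence we can choose $\alpha'=\alpha'_n$ with $W_n(c)$ bounded away from zero.

Pass to a further subsequence on which $3\alpha'_n/2\to\gamma$ and $W_n(g)\to W(g)$ for every $g$. This gives (d).

Attaching one more copy of a fixed $g'$ changes the law of $\mathcal H$ by at most $1/\ell$ in total variation. This gives (a). Property (b) follows because $Z$ is monotone and $Z(\min(g,f))=\min(Z(g),Z(f))$.

For (c), we may assume by symmetry that $x$ is attached to the positive literal of variable $N$. With probability $1-o(1)$, no other attached input uses this variable and no clause contains it twice. Up to an error $o(1)$ in total variation, we can then write $\mathcal H=\mathcal H'+D_x$. Here $\mathcal H'$ is the system on the first $N-1$ variables, and the other inputs of $D_x$ and $g$ are attached to it independently. We have
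$$Z(g)=\min\left(\mathcal H'+\min_x(g+D_x)\right)-\min\left(\mathcal H'+\min_xD_x\right).$$
The laws of $\mathcal H'$ and $\mathcal H$ differ by at most $1/\ell$, and the right side lies in $[0,\max g]$. Dominated convergence gives (c). ∎

Fix such $W$ and $\gamma$ for the rest of this section. A *gadget* is a pair $G=(G^0,G^1)$ of cost functions on the same inputs with $G^0\le G^1$. One may think of $G^1$ as the cost when some requirement is imposed, and of $G^0$ as the cost when it is not. For gadgets $G,K$ with disjoint inputs, define
$$\begin{aligned}
G\wedge K&=(G^0+K^0,\ G^1+K^1),\\
G\vee K&=(G^0+K^0,\ \min(G^1+K^0,G^0+K^1)),\\
G/K&=(\min(G^1+K^0,G^0+K^1),\ G^1+K^0),\\
[G]&=(G^0,\ \min(G^1,G^0+1)).
\end{aligned}$$
Thus $G/K$ imposes $G$ when one of $G,K$ is already required, and $[G]$ allows the requirement to be ignored at cost 1. Put
$$h(G)=W(G^1)-W(G^0)\ge0,\qquad s(G,K)=s(K,G)=h(G\vee K).$$

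To *pad* a gadget is to add the same cost function on further inputs to both components. By Lemma 1(a), padding changes neither $h$ nor $s$. Write $\tilde G\preceq G$ if, after padding, $G^0\le\tilde G^0\le\tilde G^1\le G^1$. The definitions give
$$G\preceq G\wedge K,\qquad G\vee K\preceq G,\qquad G/K\preceq G,\qquad [G]\preceq G.\tag{1}$$
The relation $\preceq$ is preserved when the same gadget is joined to both sides by $\wedge$.

**Lemma 2.** *For gadgets $G,K,\Theta$ with disjoint inputs,*
$$h(G\wedge K)=h(G)+h(K),\qquad h(G/K)=h(G)-s(G,K),\tag{2}$$
$$s(G/K,\Theta)=s(G,K\wedge\Theta)-s(G,K).\tag{3}$$
*If $\tilde G\preceq G$ and the inputs of $\Theta$ are disjoint from those of both, then*
$$0\le s(G,\Theta)-s(\tilde G,\Theta)\le h(G)-h(\tilde G).\tag{4}$$

*Proof.* Equation (2) follows from Lemma 1(a). The gadgets $(G/K)\vee\Theta$ and $G\vee(K\wedge\Theta)$ have the same second component,
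$$\min(G^1+K^0+\Theta^0,\ G^0+K^1+\Theta^1).$$
The values of $W$ on their first components differ by $s(G,K)$. This proves (3).

For (4), pad the gadgets and let $\delta_0=W(\tilde G^0)-W(G^0)$ and $\delta_1=W(G^1)-W(\tilde G^1)$. Their sum is $h(G)-h(\tilde G)$. Consider
$$s(G,\Theta)=W(\min(G^1+\Theta^0,G^0+\Theta^1))-W(G^0)-W(\Theta^0).$$
By Lemma 1(a) and (b), replacing $G^1$ by $\tilde G^1$ lowers the first term by an amount in $[0,\delta_1]$. Replacing $G^0$ by $\tilde G^0$ then raises the first term by an amount in $[0,\delta_0]$, and raises $W(G^0)$ by exactly $\delta_0$. ∎

We now pass to infinite neighbourhoods, as in the objective method [9]. To *expand* an input $x$ of $G$ is to replace each $G^i$ by $\min_x(G^i+D_x)$, using the same fresh $D_x$ for $i=0,1$. Expansion commutes with the four operations on gadgets. By Lemma 1(c), it preserves the conditional expectation of $h$.

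Let $U^{(0)}=(0,c)$, and obtain $U^{(R+1)}$ by expanding all inputs of $U^{(R)}$. Denote the whole random sequence by $U$. Consider an expression built with the four operations from $k$ independent copies of $U$, each used once. Evaluating $h$ on it at depths $R=0,1,\ldots$ gives a martingale with values in $[0,k]$. *From now on, $h$ and $s$ applied to such expressions denote the almost sure limits.* The limit is unchanged if the depths of some copies are shifted by a constant, since all the finite-depth values are its conditional expectations.

Equations (2) and (3) pass to the limit. So does (4), for the relations in (1) and those obtained from them by $\wedge$.

The first expansion of $(0,c)$ is $(\min(D^+,D^-),\min(D^+,D^-+1))$, where $D^+$ and $D^-$ are the values of $D_x$ for $x$ true and false. Therefore, inside any expression, we may substitute
$$U=[A/A'],\qquad A=\bigwedge_{i=1}^{N_1}U_i\ \wedge\ \bigwedge_{j=1}^{N_2}(U_j'\vee U_j'').\tag{5}$$
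Here $A'$ is an independent copy of $A$. The counts $N_1$ and $N_2$ are Poisson with means $1$ and $\gamma$, the $U_i,U'_j,U''_j$ are copies of $U$, and all of these are independent. An empty conjunction is $(0,0)$. Since $Eh(U)=W(c)>0$ and $h(U)\le1$, we have
$$0<Eh(A)<\infty.\tag{6}$$

## 3. The average number of violated clauses

**Lemma 3.** *There is $\alpha_0>2/3$ such that $EV(F^*(n,1,\alpha_0))=o(n)$.*

Write $x\|y=xy/(x+y)$, with $0\|0=0$. The idea of the proof is as follows. By (2), $h$ adds under $\wedge$, like resistances in series. A fractional moment estimate shows that, if $\gamma$ is at most slightly above 1, then at some scale $h$ must combine under $\vee$ almost like resistances in parallel. This is incompatible with (3).

*Proof.* Let $0<\eta\le1/8$ be a small constant, and put
$$\nu=1-\eta,\qquad \alpha_0=\tfrac23(1+\eta^2),\qquad \kappa=10^{-3},\qquad \theta=1+\kappa.$$
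Suppose that the conclusion fails. Then Section 2 applies with $\gamma\le1+\eta^2$. In this proof $C$ denotes absolute constants, which in particular do not depend on $\eta$, $\gamma$ or $W$.

With $U=[A/A']$ as in (5), write
$$a=h(A),\quad b=h(A'),\quad s=s(A,A'),\quad u=h(U),\quad \delta=a-s-u.$$
Let $m=\min(a,b)$ and $M=\max(a,b)$. By (1), (2) and (4), we have $0\le s\le m$ and $\delta\ge0$.

**Step 1. A fractional moment inequality.** Let $v=s(U',U'')$ for two independent copies of $U$. Applying (4) to $[A/A']\preceq A/A'\preceq A$ in each argument shows that $v$ is stochastically dominated by $s$.

By (2) and (5), $a$ is a sum of Poisson$(1)$ many independent copies of $u$ and Poisson$(\gamma)$ many independent copies of $v$. For $\lambda>0$ put $y=y(\lambda)=E(1-e^{-\lambda a})$. Then
$$E(1-e^{-\lambda u})+\gamma E(1-e^{-\lambda s})\ \ge\ -\ln(1-y)\ \ge\ y+\frac{y^2}2+\frac{y^3}3.\tag{7}$$
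By the independence of $a$ and $b$,
$$y+\frac{y^2}2=2E(1-e^{-\lambda a})-\frac12E(1-e^{-\lambda(a+b)}).$$
Integrate (7) using
$$z^\nu=c_\nu\int_0^\infty(1-e^{-\lambda z})\lambda^{-1-\nu}d\lambda,\qquad c_\nu=\frac{\nu}{\Gamma(\eta)}\ge\nu\eta.$$
All the moments involved are finite by (6). Using the symmetry between $A$ and $A'$, we get
$$\frac12E\Psi+E[(a-s)^\nu-u^\nu]+\frac{c_\nu}3\int_0^\infty y^3\lambda^{-1-\nu}d\lambda\ \le\ \eta^2Es^\nu,\tag{8}$$
where
$$\Psi=2a^\nu+2b^\nu-(a+b)^\nu-(a-s)^\nu-(b-s)^\nu-2s^\nu.\tag{9}$$
If $m=0$ then $\Psi=0$. If $m>0$, Lemma 5 in the appendix gives
$$\Psi\ge\frac\eta2m^{\nu-2}(s-a\|b)^2-C\eta^2m^\nu(M/m)^{1/4}.\tag{10}$$
We read both terms on the right as zero when $m=0$.

**Step 2. Choice of a scale.** For $j\in\mathbb Z$ let
$$L_j=\theta^j,\quad I_j=[L_j,L_{j+1}),\quad q_j=\Pr(a\in I_j),\quad w_j=L_j^{\nu/2}q_j,\quad S=\sum_jw_j^2.$$
By (6), $0<S<\infty$. Since $\nu/2-1/4\ge3/16$,
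$$Es^\nu\le E[m^\nu(M/m)^{1/4}]\le C\sum_{i\le j}w_iw_j\theta^{-(j-i)(\nu/2-1/4)}\le CS.$$
Also $(a-s)^\nu-u^\nu\ge\nu a^{\nu-1}\delta$ when $a>0$, and $y(\lambda)\ge q_j/2$ when $1/L_{j+1}\le\lambda\le1/L_j$. Substituting these estimates and (10) into (8) yields
$$E[m^{\nu-2}(s-a\|b)^2]+E[a^{\nu-1}\delta;\ a>0]+\sum_jL_j^\nu q_j^3\ \le\ C\eta S.\tag{11}$$

Let $J_j=[L_j/4,3L_j]$ and
$$X_j=\Pr(a\in J_j,\ b\in I_j,\ |s-a\|b|>\kappa L_j)+L_j^{-1}E[\delta;\ a\in J_j]+q_j^3.$$
Every positive number belongs to at most $C$ of the intervals $J_j$. So (11) implies $\sum_jL_j^\nu X_j\le C\eta S$.

Next let $\rho_j=E\min(a/L_j,1)$. We have
$$L_j^{\nu/2}\rho_j\le\sum_iw_i\,\theta^{(j-i)\nu/2}\min(\theta^{i+1-j},1).$$
The right side is the convolution of $(w_i)$ with a sequence whose sum is at most $C$. Hence $\sum_jL_j^\nu\rho_j^2\le CS$. Together these bounds give
$$\sum_jL_j^\nu(X_j/\eta+\rho_j^2)\le C\sum_jL_j^\nu q_j^2.$$
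Thus some $j$ has $q_j>0$ and $X_j/\eta+\rho_j^2\le Cq_j^2$. Fix this $j$ and drop the subscript. We have
$$\Pr(a\in J,\ b\in I,\ |s-a\|b|>\kappa L)\le C\eta q^2,\tag{12}$$
$$E[\delta;\ a\in J]\le C\eta q^2L,\qquad q\le C\eta,\qquad E\min(a,L)\le CqL.\tag{13}$$

**Step 3. The parallel rule extends to composite gadgets.** Let $\pi$ be the law of $A$ conditioned on $h(A)\in I$. Take $\Theta$ with law $\pi$, independent of everything else. For an expression $G$ not involving $\Theta$, define
$$e_\Theta(G)=s(G,\Theta)-h(G)\|h(\Theta),$$
$$\phi_\Theta(G)=\min\left\{(|e_\Theta(G)|-\kappa L)_+,\ (h(G)-L/4)_+,\ (3L-h(G))_+,\ L/4\right\}.$$
Write $\phi=\phi_\Theta$. The function $x\mapsto x\|h(\Theta)$ is increasing and 1-Lipschitz. So whenever (4) applies to $\tilde G\preceq G$,
$$|\phi(G)-\phi(\tilde G)|\le h(G)-h(\tilde G).\tag{14}$$
By (12),
$$\Pr(\phi(A)>0)\le C\eta q.\tag{15}$$

In (5) write $U_i=[A_i/A_i']$, and define $a_i,b_i,u_i,\delta_i$ accordingly. Let $v_l=s(U_l',U_l'')$ and
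$$R_i=b_i+\sum_{i'\ne i}a_{i'}+\sum_{l\le N_2}v_l.$$
We have $a_i-u_i\le b_i+\delta_i$. Comparing both $A$ and $A_i$ with $U_i$ by means of (14) gives
$$|\phi(A)-\phi(A_i)|\le\delta_i+R_i.\tag{16}$$

Let $\mathcal B$ be the event that $\phi(A_i)=0$ for all $i\le N_1$. We claim that
$$\phi(A)-\sum_i\phi(A_i)\ \ge\ \phi(A)1_{\mathcal B}-\sum_i1_{\{\phi(A_i)>0\}}\left(\delta_i+\min(R_i,L)\right).\tag{17}$$
On $\mathcal B$ this is an equality. If exactly one $\phi(A_i)$ is positive, it follows from (16) and $0\le\phi\le L/4$. If at least two are positive, then each of these indices has $a_i>L/4$, and hence each has $R_i\ge L/4\ge\phi(A_i)$. This proves the claim.

The left side of (17) has expectation zero, because $EN_1=1$ and each $A_i$ is a copy of $A$. We estimate the sum on the right by the Palm formula for a Poisson process. Seen from the $i$th child, $R_i$ is independent of $(A_i,\Theta)$. It is a sum of one copy of $a$, Poisson$(1)$ many further copies of $a$, and Poisson$(\gamma)$ many copies of $v$. So $\min(R_i,L)$ has mean at most $(2+\gamma)E\min(a,L)\le CqL$. Moreover $\phi(A_i)>0$ implies $a_i\in J$.

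By (13) and (15), it follows that $E[\phi(A)1_{\mathcal B}]\le C\eta q^2L$. Thus
$$\Pr(\mathcal B,\ \phi(A)>\kappa L)\le C\eta q^2.\tag{18}$$

Let $G,K,\Theta$ be independent with law $\pi$. We apply (18) on two events, each of probability at least $q^2/C$.

**Case 1.** Condition on $N_1=1$, $N_2=0$ and $a_1,b_1\in I$. Then $A=[A_1/A_1']$, and $(A_1,A_1',\Theta)$ is distributed as $(G,K,\Theta)$. By (15), (13) and (18), with conditional probability at least $1-C\eta$ the event $\mathcal B$ holds, $\delta_1\le\kappa L$ and $\phi(A)\le\kappa L$. By (14),
$$\Pr(\phi_\Theta(G/K)>2\kappa L)\le C\eta.\tag{19}$$

**Case 2.** Condition on $N_1=2$, $N_2=0$ and $a_1,a_2\in I$. Then $A=U_1\wedge U_2$, and $(A_1,A_2,\Theta)$ is distributed as $(G,K,\Theta)$. By (13), $\Pr(b_i>\kappa L)\le Cq\le C\eta$. So with conditional probability at least $1-C\eta$, the event $\mathcal B$ holds and each of $b_1,b_2,\delta_1,\delta_2,\phi(A)$ is at most $\kappa L$. By (14),
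$$\Pr(\phi_\Theta(G\wedge K)>5\kappa L)\le C\eta.\tag{20}$$

**Step 4. The contradiction.** Use (12), (19) and (20), the last with the roles of $G,K,\Theta$ permuted. If $\eta$ is small enough, then with positive probability
$$|s(G,K)-h(G)\|h(K)|\le\kappa L,\qquad \phi_\Theta(G/K)\le2\kappa L,\qquad \phi_G(K\wedge\Theta)\le5\kappa L.$$

Measure all values in units of $L$, so that $h(G),h(K),h(\Theta)\in[1,1+\kappa]$. The first inequality gives $|s(G,K)-1/2|\le2\kappa$. By (2),
$$|h(G/K)-\tfrac12|\le3\kappa,\qquad 2\le h(K\wedge\Theta)\le2+2\kappa.$$
In both $\phi_\Theta(G/K)$ and $\phi_G(K\wedge\Theta)$, the last three terms of the minimum therefore exceed $1/5$. Hence $|e_\Theta(G/K)|\le3\kappa$ and $|e_G(K\wedge\Theta)|\le6\kappa$. Since $\frac12\|1=\frac13$ and $2\|1=\frac23$, we get
$$s(G/K,\Theta)\ge\tfrac13-6\kappa,\qquad s(G,K\wedge\Theta)\le\tfrac23+7\kappa.$$
But (3) now gives $s(G/K,\Theta)\le\frac16+9\kappa$. This is a contradiction. ∎

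We turn to the opposite bound. It uses the interpolation method of Franz and Leone [14] at zero temperature, as in [4]. The expansion of the resulting functional near the 2-SAT threshold goes back to the replica calculation of [17]. The constant below comes from choosing a power law as the trial distribution. Put
$$\alpha_+=\frac{\Gamma(2/3)^2}{\Gamma(1/3)}=0.68446\ldots$$

**Lemma 4.** *For every $\alpha_3>\alpha_+$ there are $\alpha_2<1$ and $\varepsilon>0$ such that $EV(F^*(n,\alpha_2,\alpha_3))\ge\varepsilon n$.*

*Proof.* Let $X\in[0,1]$ be a random variable with tail $Q(z)=\Pr(X>z)$. For $\tau\in[0,1]$ and $j=2,3$, take Poisson$(\tau\alpha_jn)$ many random $j$-clauses of weight 1. Take also Poisson$((1-\tau)j\alpha_jn)$ many random 1-clauses, each weighted by the minimum of $j-1$ independent copies of $X$. Let $f(\tau)$ be the expected minimum violated weight divided by $n$.

Let $\beta(z)$ be the fraction of the $2n$ literals that raise the minimum by more than $z$ when forced to be true. A new clause raises the minimum by the smallest of its weight and the increases caused by its literals. Hence
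$$f'(\tau)=\sum_{j=2}^3\alpha_jE\int_0^1(\beta^j-j\beta Q^{j-1})\,dz\ \ge\ -\sum_{j=2}^3(j-1)\alpha_j\int_0^1Q^jdz,$$
by the convexity of $x^j$ on $[0,\infty)$.

At $\tau=0$, the total weights on the $2n$ literals are independent copies of a compound Poisson variable $Y$, whose jumps exceeding $z$ have intensity $\alpha_2Q(z)+\frac32\alpha_3Q(z)^2$. Each variable pays the smaller of its two weights. Therefore
$$f(1)\ge\int_0^1\left[\Pr(Y>z)^2-\alpha_2Q(z)^2-2\alpha_3Q(z)^3\right]dz.\tag{21}$$
The right side is continuous in $\alpha_2$, so it suffices to make it positive at $\alpha_2=1$.

Let $X$ equal a random variable $\xi\in(0,1]$ with probability $q$, and 0 otherwise. Let $\xi_1,\xi_2,\xi_3$ be independent copies of $\xi$, and let $g$ and $g_2$ be the tails of $\xi_1$ and $\xi_1+\xi_2$. As $q\to0$, uniformly in $z$,
$$\Pr(Y>z)=qg+q^2\left(\tfrac32\alpha_3g^2+\tfrac12g_2-g\right)+O(q^3).$$
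Thus the right side of (21) is
$$q^3\left[\alpha_3E\min(\xi_1,\xi_2,\xi_3)+E\min(\xi_1+\xi_2,\xi_3)-2E\min(\xi_1,\xi_2)\right]+O(q^4).$$
Let $x\le y\le w$ be the three copies in increasing order. Averaging over their permutations shows that the bracket equals
$$\left(\alpha_3-\tfrac23\right)Ex-\tfrac13E(x+y-w)_+.\tag{22}$$

Choose the law of $\xi$ proportional to the measure $\frac13z^{-4/3}dz$ on $[\zeta,1]$. The sign of (22) does not depend on the normalization, so we integrate against this measure itself. Its tail is $z^{-1/3}-1$ on $[\zeta,1]$, so the integral of $x$ is $\ln(1/\zeta)+O(1)$ as $\zeta\to0$. By scaling out $w$, the integral of $(x+y-w)_+$ is at most $\frac19T(-\frac13)\ln(1/\zeta)$, where
$$T(\sigma)=\int_0^1\!\!\int_0^1(x+y-1)_+(xy)^{\sigma-1}dx\,dy=\frac2{\sigma(\sigma+1)}-\frac1{\sigma^2}+\frac{\Gamma(\sigma)^2}{\Gamma(2\sigma+2)}.$$
For $\sigma>0$ this formula follows from $(x+y-1)_+=(x+y-1)+(1-x-y)_+$ and the Dirichlet integral. The double integral is analytic for $\operatorname{Re}\sigma>-2$, so the formula also holds at $\sigma=-1/3$. It gives $T(-\frac13)=27\alpha_+-18$.

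So (22), before normalization, is at least $(\alpha_3-\alpha_+)\ln(1/\zeta)-O(1)$. Choose $\zeta$ small, and then $q$ small. ∎

## 4. Main results

**Theorem 1.** *There is an absolute constant $\Delta>0$ such that, for every fixed $\alpha_2<1$, the formula $F(n,\alpha_2,2/3+\Delta)$ is satisfiable w.h.p.*

*Proof.* Take $\alpha_0$ from Lemma 3, and choose $2/3<2/3+\Delta<\alpha'<\alpha_0$ and $\alpha_2<\alpha_2'<1$. By monotonicity, $EV(F^*(n,\alpha_2',\alpha_0))=o(n)$. By Lemma 6 in the appendix, $F^*(n,\alpha_2',\alpha')$ is satisfiable w.h.p. Under the coupling of Section 2, it contains $F(n,\alpha_2,2/3+\Delta)$ w.h.p. ∎

**Theorem 2.** *For every $\alpha_3>\Gamma(2/3)^2/\Gamma(1/3)$ there is $\alpha_2<1$ such that $F(n,\alpha_2,\alpha_3)$ is unsatisfiable w.h.p.*

*Proof.* By Lemma 4 and the coupling of Section 2, $EV(F(n,\alpha_2,\alpha_3))\ge\varepsilon n-O(\sqrt n)$. Changing one clause changes $V$ by at most 1, so Azuma's inequality gives $V>0$ w.h.p. ∎

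**Theorem 3.** *The tricritical point of random $(2+p)$-SAT satisfies*
$$\frac25<p_c\le\frac{\alpha_+}{1+\alpha_+}<0.4064.$$

*Proof.* As $r$ increases to $1/(1-p)$, the two densities increase to $1$ and $p/(1-p)$. Apply Theorem 1 when $p/(1-p)\le2/3+\Delta$. When $p/(1-p)>\alpha_+$, apply Theorem 2 with $\alpha_3$ strictly between these two numbers. ∎

We now return to UC on random 3-SAT with a fixed ratio $r>8/3$. Let $t_1$ be the smaller root of $\frac32rt(1-t)=1$. Say that UC *reaches* $t$ if, after some step numbered at least $tn$, it has not failed and has no 1-clause. The formula left after the first such step is the *residual formula at $t$*. We use the following standard facts [1],[2],[11],[15].

- For fixed $t>t_1$, w.h.p. UC fails before step $tn$.
- For fixed $t<t_1$, UC reaches $t$ with probability bounded away from zero. Given this event, the residual formula is uniform conditionally on its numbers of variables, 2-clauses and 3-clauses. W.h.p. it has $(1-t+o(1))n$ variables, and densities $\frac32rt(1-t)+o(1)$ and $r(1-t)^2+o(1)$.

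**Theorem 4.** *(a) There is $r_1>8/3$ such that the following holds for $8/3<r<r_1$ and every fixed $t<t_1$ sufficiently close to $t_1$. Given that UC reaches $t$, the residual formula is satisfiable w.h.p.*

*(b) For every $r\ge2.6672$ there is $t<t_1$ such that, given that UC reaches $t$, w.h.p. the residual formula is unsatisfiable and requires resolution refutations of size $2^{\Omega(n)}$.*

*Proof.* For $t<t_1$ the limiting density of 2-clauses is below 1, and it tends to 1 as $t\to t_1$. The density of 3-clauses tends to $\alpha=r(1-t_1)^2>2/3$, which is determined by
$$r=\frac{(2+3\alpha)^2}{9\alpha}.$$
The right side is increasing for $\alpha\ge2/3$ and equals $8/3$ at $\alpha=2/3$. Let $r_1$ be its value at $2/3+\Delta$. Then Theorem 1 gives (a).

Its value at $\alpha_+$ is less than $2.6672$, so Theorem 2 gives the unsatisfiability in (b). The size bound is the theorem of Achlioptas, Beame and Molloy [2]: for fixed $\alpha_2<1$ and $\alpha_3$, w.h.p. every resolution refutation of $F(n,\alpha_2,\alpha_3)$ has size $2^{\Omega(n)}$. In each application, the $o(1)$ errors in the densities are absorbed by monotonicity. ∎

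Part (a) rules out the conjectured explanation for the failure of UC just above $8/3$. Part (b) shows that the explanation does hold from $2.6672$ onward, improving the ratio $2.78$ of [5]. In that range, chronological backtracking with unit propagation whose first descent follows UC takes exponential time with probability bounded away from zero, whatever branching rule it uses afterwards.

## 5. Conclusions and future work

We have shown that the threshold of random $(2+p)$-SAT equals $1/(1-p)$ on a range of $p$ strictly larger than the range covered by the unit clause algorithm, and that this range ends before $p=0.4064$. For random 3-SAT, the ratio at which UC begins to fail is therefore strictly below the ratio at which it begins to create unsatisfiable subproblems a linear number of steps before its critical step.

Several questions remain. We have not determined $p_c$, and the constant $\Delta$ supplied by the proof is very small. The proof gives no algorithm for finding the solutions whose existence it establishes. It would also be interesting to extend the method to the subproblems that arise in Model GB with larger domains or arities. Finally, our results concern the onset of hardness. They do not locate the peak of the running time, which is the question raised at the end of [21].

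## Appendix

**Lemma 5.** *Let $0<a\le b$, $0\le s\le a$, $0<\eta\le1/8$ and $\nu=1-\eta$. The function $\Psi$ in (9) satisfies, with an absolute constant $C$,*
$$\Psi\ge\frac\eta2a^{\nu-2}(s-a\|b)^2-C\eta^2a^\nu(b/a)^{1/4}.$$

*Proof.* By homogeneity assume $a+b=1$, so that $b\ge1/2$. Regard $\Psi$ as a function of $s$. At $s_0=ab$ we have $a-s_0=a^2$ and $b-s_0=b^2$. Hence
$$\Psi(s_0)=-(a^\nu+b^\nu-1)^2,\qquad \Psi'(s_0)=\nu(a^{-\eta}-b^{-\eta})^2.$$
For $0<s<a$ we have $\Psi''(s)\ge2\nu\eta s^{\nu-2}\ge\eta a^{\nu-2}$.

The inequality $x^{-\eta}-1\le\eta x^{-\eta}\ln(1/x)$ on $(0,1]$, together with $\ln(1/b)\le2a$, gives
$$0\le a^\nu+b^\nu-1\le\eta a^\nu\left(2+\ln\frac1a\right),\qquad 0\le a^{-\eta}-b^{-\eta}\le\eta a^{-\eta}\ln\frac1a.$$
Since $|s-s_0|\le a$ and $\eta\le1/8$,
$$|\Psi(s_0)|+|\Psi'(s_0)(s-s_0)|\le2\eta^2a^{\nu-\eta}\left(2+\ln\frac1a\right)^2\le C\eta^2a^\nu(b/a)^{1/4}.$$
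Taylor's theorem completes the proof. ∎

The last lemma passes from $o(n)$ violated clauses to none. Its use of capped hitting times, frozen literals and deletion estimates is taken from recent work on pure random $k$-SAT [19],[20]. We give a full proof for the mixed model, where the condition $\alpha_2<1$ is needed.

**Lemma 6.** *Let $\alpha_2<1$ and $0\le\alpha'<\alpha$. If $EV(F^*(n,\alpha_2,\alpha))=o(n)$, then $F^*(n,\alpha_2,\alpha')$ is satisfiable w.h.p.*

*Proof.* In this proof constants may depend on $\alpha_2$ and $\alpha$. A *process with parameters $(n',\mu,T)$* has $n'$ variables and starts with Poisson$(\mu)$ many random 2-clauses. Random 3-clauses then arrive at rate 1 during $[0,T]$. Let $F_t$ be the formula at time $t$. Let $H_j$ be the first time at which $V(F_t)>j$, or $T$ if there is no such time.

Fix $j\ge0$. Call a literal *frozen* at time $t$ if $V(F_t)=j$ and the literal is false in every optimal assignment. A frozen literal stays frozen until $H_j$. Let $\beta_t$ be the fraction of frozen literals, and put
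$$m_k=E\int_0^T\beta_t^k\,dt.$$
Then $m_k$ is the expected decrease in $H_j$ when one random $k$-clause is added at time 0. The rate at which $V$ jumps from $j$ to $j+1$ is $\beta_t^3$, so $m_3\le1$. By the Cauchy–Schwarz inequality,
$$m_2\le\sqrt{m_1}.\tag{23}$$

**Step 1. A uniform bound on $m_1$.** For integers $0\le i\le\lceil\ln n\rceil$, let $M_i$ be the supremum of $m_1$ over all $j$ and all parameters with
$$n-i\ln^2n\le n'\le n,\qquad \mu\le\alpha_2n+i\ln^3n,\qquad T\le\alpha n.$$
For large $n$, the ratio $\mu/n'$ is uniformly bounded away from 1.

Take such a process $F$ and a random literal $l$. Let $Y$ consist of $l$ and all literals implied by it through chains of 2-clauses. Its size is dominated by the total size of a Poisson branching process with mean $\mu/n'$, so it has a uniformly exponential tail. Outside an event of probability $O(E|Y|^2/n)=O(1/n)$, the following hold: $|Y|\le\ln^2n$, the set $Y$ contains no complementary pair, and no 3-clause has two entries whose negations lie in $Y$. The exceptional event contributes $O(T/n)=O(1)$ to $m_1$.

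Let $F'$ be the process of clauses avoiding the variables of $Y$. Consider the 3-clauses, up to time $T$, that have one literal negating a member of $Y$ and two literals on the remaining variables. Let $B$ consist of the 2-clauses formed by these two literals.

Outside the exceptional event, making $Y$ true satisfies every clause meeting its variables, except for those that give $B$. Hence
$$H_j(F)-H_j(F\wedge l)\le H_j(F')-H_j(F'\wedge B).\tag{24}$$

Finding $Y$ reveals only 2-clauses that meet its variables. So given $Y$, with $|Y|\le\ln^2n$, the process $F'$ is again of the kind above, after a change of time scale by a factor at most 2. The set $B$ is an independent Poisson collection of uniform 2-clauses with mean at most $C|Y|$. Adding $B$ is therefore the same as increasing $\mu$, and the derivative of $EH_j$ in $\mu$ is $-m_2$. By (23) and (24),
$$M_i\le C\left(1+\sqrt{M_{i+1}}\right).$$
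Since every $M_i$ is at most $\alpha n$, iterating $\lceil\ln n\rceil$ times gives $M_0\le C$.

**Step 2. Deleting one clause.** Now use the parameters $(n,\alpha_2n,\alpha n)$. Let $Z$ be the decrease in $H_j$ caused by a random 2-clause added at time 0. The times before $H_j$ at which both its literals are frozen form an interval of length $Z$ ending at $H_j$. Hence
$$EZ^{4/3}=\frac43E\int_0^{H_j}\beta_t^2(H_j-t)^{1/3}dt.$$
Given the process up to time $t$, with $\beta_t>0$, the variable $H_j-t$ is dominated by an exponential variable of rate $\beta_t^3$. The conditional mean of its cube root is therefore at most $1/\beta_t$. So $EZ^{4/3}\le\frac43m_1\le C$.

For each clause $\omega$ of the process, let $Z_\omega$ be the increase in $H_j$ caused by deleting $\omega$. Adding a 3-clause at any time has no more effect than adding the clause of its first two literals at time 0. The Palm formula thus gives
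$$E\sum_\omega Z_\omega^{4/3}\le(\alpha_2+\alpha)n\,EZ^{4/3}\le Cn.$$

If $H_{j+1}>H_j$, an optimal assignment just before $H_{j+1}$ violates exactly $j+1$ clauses. Each of them has $Z_\omega\ge H_{j+1}-H_j$. Therefore
$$E(H_{j+1}-H_j)^{4/3}\le\frac{Cn}{j+1}.$$
By Jensen's inequality and summation over $j$,
$$E(H_k-H_0)\le Cn^{3/4}k^{1/4}\qquad\text{for every }k\ge1.$$

By hypothesis we can choose $k=o(n)$ with $H_k=\alpha n$ w.h.p. Markov's inequality then gives $H_0>\alpha'n$ w.h.p., which is the assertion. ∎
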